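# Slope Multiplier Rules for Problems with Operator Constraints in Metric Spaces, with a Converse

Claude

*Autonomous unpublished manuscript*

We study the minimization of a lower semicontinuous function on a complete metric space under the constraint $f(w)\in\Theta$, where $f$ has closed graph and $\Theta$ is any closed subset of any Banach space. We prove a multiplier rule in which a penalized limiting slope of the Lagrangian vanishes and the multiplier comes from the nonconvex approximate subdifferential of the distance to $\Theta$. The multipliers are nontrivial under a sequential compactness condition. The rule implies the theorem of Mordukhovich and Mou, needs no outer regularity, and has a strictly stronger conclusion. For Lipschitz data we prove a converse: apart from nontriviality, the rule holds precisely at limits of local minimizers of problems perturbed within a specified class. For finite-dimensional targets, perturbations of small Lipschitz norm suffice. Finally, the penalty can be omitted from the sequential form of the rule, for all problems, if and only if the target space is Asplund.

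*Keywords:* Optimization in metric spaces, multiplier rules, slopes, approximate subdifferential, strict derivates, Asplund spaces

*2020 Mathematics Subject Classification:* 49J52, 49J53, 49K27, 90C48

## 1. Introduction

Spaces of controls, shapes or probability measures often carry a natural complete metric but no linear structure. Many optimization problems on such spaces have the form

$$\text{minimize }\ \varphi(w),\quad w\in W,\qquad\text{subject to }\ f(w)\in\Theta. \tag{1}$$

Throughout, $(W,\rho)$ is a complete metric space, $\varphi\colon W\to(-\infty,\infty]$ is lower semicontinuous and finite at the point considered, $f\colon W\to X$ has closed graph, and $\Theta$ is a nonempty closed subset of a Banach space $X$. Local versions of these assumptions suffice, because $W$ and $\Theta$ can be intersected with small closed balls.

Multiplier rules for (1) are usually inequalities over a set of variations, or derivates, of $(\varphi,f)$. Fattorini and Frankowska [10] and Fattorini [9] obtained such rules for closed targets, with multipliers in convex cones polar to tangent directions. McAsey and Mou [18] treated convex $\Theta$ when $X^*$ is strictly convex. Liu, Lü, Zhang and Zhang [16] developed nontriviality conditions for convex targets in reflexive spaces with strictly convex dual.

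Our starting point is the theorem of Mordukhovich and Mou [20, Theorem 3.1]. It allows any Banach space, but requires the distance function of $\Theta$ to have an *outer regular* subdifferential. This is verified in [20] for approximately convex sets in uniformly Gâteaux smooth spaces. It fails already for the complementarity set in the Euclidean plane (Example 3.4).

When $W$ is a Banach space, rules with nonconvex normals are well established under compactness or Asplund assumptions. See [12, 13, 19], the more recent papers [14, 17], and [1] for a tangential approach. Those results use the linear structure of the domain.

We improve [20, Theorem 3.1] in three respects.

- **Hypotheses.** Theorem 3.1 applies to every closed set in every Banach space, and its multipliers are not convexified. Nontriviality needs only a sequential condition (N), which the hypotheses of [20] imply.
- **Conclusion.** The derivate inequality is replaced by the vanishing of a penalized limiting slope of the Lagrangian, which is strictly stronger. For Lipschitz data and $\dim X<\infty$ the new condition reads
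$$\liminf_{w\to\bar w}\big|\nabla\big(\lambda\varphi+\langle x^*,f\rangle\big)\big|(w)=0.$$
- **Converse.** For Lipschitz data, the new conditions without the nontriviality assertion characterize limits of local minimizers of the perturbed problems in Definition 4.1. Hence no stronger necessary condition survives such limits.

Several tools come from earlier work. Slopes are due to De Giorgi, Marino and Tosques [4]. Reduction to finite-dimensional subspaces, with a penalty on the distance to them, is Ioffe's method [11, 12]. The first penalization in our main proof is the usual one [10, 18, 20]. The model for the converse is Kruger's extended extremal principle for sets in Asplund spaces; see [3].

Section 2 introduces the slopes and proves a chain rule for them. Section 3 contains the main theorem and its comparison with [20], and Section 4 proves the converse. Section 5 verifies (N) in two situations and treats Asplund spaces.

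We write $B(z;r)$ for closed balls, $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X$ and $X^*$, and $d_A$ for the distance to a set $A$. Products carry the sum metric, and $0\cdot\emptyset:=\{0\}$. The symbol $\operatorname{Lim\,sup}$ denotes the outer limit formed with bounded weak\* convergent nets.

Let $\mathcal E$ be the family of finite-dimensional subspaces of $X$. For $E\in\mathcal E\cup\{X\}$ the function $d_E$ is a seminorm, and each $h\in X$ has a nearest point $h_E\in E$, with $\|h_E\|\le2\|h\|$. Therefore

$$|\langle y^*,h\rangle|\le 2\|y^*|_E\|\,\|h\|+\|y^*\|\,d_E(h)\qquad(y^*\in X^*). \tag{2}$$

We use Ekeland's principle [6] in the following form. If $\Phi$ is continuous on a complete metric space, $\sigma,r>0$, and $\Phi(z_0)\le\inf\Phi+\sigma r$, then some $z\in B(z_0;r)$ minimizes $\Phi+\sigma\operatorname{dist}(\cdot,z)$.

## 2. Slopes and Subdifferentials

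It is convenient to work with the problem

$$\text{minimize }\ J(m),\quad m\in M,\qquad\text{subject to }\ F(m)\in\Theta, \tag{3}$$

where $(M,\varrho)$ is complete and $J\colon M\to\mathbb R$, $F\colon M\to X$ are Lipschitz. If $\varphi$ and $f$ are Lipschitz, then (1) already has this form. In general we use the *lift* of (1), given by $M:=\operatorname{epi}\varphi$, $J(w,\alpha):=\alpha$, $F(w,\alpha):=f(w)$ and

$$\varrho\big((w,\alpha),(w',\alpha')\big):=\rho(w,w')+|\alpha-\alpha'|+\|f(w)-f(w')\|. \tag{4}$$

This space is complete because $\operatorname{epi}\varphi$ and the graph of $f$ are closed. A local minimizer $\bar w$ of (1) gives the local minimizer $(\bar w,\varphi(\bar w))$ of the lift.

We assume that $J$ and $F$ are 1-Lipschitz, as they are for the lift. This can be arranged by multiplying $\varrho$ by a constant, which affects none of our theorems. The Lagrangian is

$$\mathcal L_{\lambda,x^*}:=\lambda J+\langle x^*,F\rangle .$$

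**Definition 2.1 (Penalized slopes and stationary pairs).** For $\psi\colon M\to\mathbb R$, $E\in\mathcal E$ and $c\ge0$, put

$$|\nabla\psi|_{E,c}(m):=\limsup_{m'\to m,\ m'\ne m}\frac{\big[\psi(m)-\psi(m')-c\,d_E(F(m')-F(m))\big]^+}{\varrho(m,m')}, \tag{5}$$

with value $0$ at isolated points. Put also

$$S_c\psi(\bar m):=\sup_{E\in\mathcal E}\ \liminf_{m\to\bar m}|\nabla\psi|_{E,c}(m). \tag{6}$$

In lower limits of slopes, $m=\bar m$ is allowed. A pair $(\lambda,x^*)$ is *stationary* at $\bar m$ if $S_c\mathcal L_{\lambda,x^*}(\bar m)=0$ for some $c\ge0$.

For $c=0$, formula (5) gives the ordinary slope $|\nabla\psi|(m)$. The quantity (5) increases with $E$ and decreases with $c$. The penalty disappears from (6) when $\dim X<\infty$.

**Definition 2.2 (Approximate and outer subdifferentials).** Let $g\colon X\to\mathbb R$ be Lipschitz, $E\in\mathcal E\cup\{X\}$ and $\tau>0$. We call $x^*$ an *$(E,\tau)$-subgradient* of $g$ at $y$ if

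$$g(y+h)-g(y)\ge\langle x^*,h\rangle-\tau\|h\|\quad\text{for all sufficiently small }h\in E.$$

We write $x^*\in\partial g(x)$ if, for all $E\in\mathcal E$ and $\tau>0$, it is an $(E,\tau)$-subgradient at some point of $B(x;\tau)$. For $\bar x\in\Theta$, set

$$\partial'd_\Theta(\bar x):=\operatorname*{Lim\,sup}_{x\to\bar x,\ x\notin\Theta}\partial d_\Theta(x). \tag{7}$$

The set $\partial g(x)$ is Ioffe's approximate subdifferential [11, 12], which in finite dimensions is the limiting subdifferential of [19]. We use only the following immediate consequences of the definition.

- If $x^*\in\partial g(x)$, then $\langle x^*,h\rangle\le g^\circ(x;h)$ for all $h$, where $g^\circ$ is Clarke's directional derivative. In particular, $\partial d_\Theta(x)\subset\mathbb B^*$.
- We have $\partial(\mu g)=\mu\,\partial g$ for $\mu>0$.
- Weak\* convergence is norm convergence on each $E\in\mathcal E$. Hence every element of $\partial'd_\Theta(\bar x)$ is, for all $E\in\mathcal E$ and $\tau>0$, an $(E,\tau)$-subgradient of $d_\Theta$ at a point of $B(\bar x;\tau)\setminus\Theta$. In particular, $\partial'd_\Theta(\bar x)\subset\partial d_\Theta(\bar x)$.
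- The graph of $\partial'd_\Theta$ is closed in the product of the norm and weak\* topologies.

**Lemma 2.3 (Passing to the limit).** *Consider nets $m_\nu\to\bar m$ and $x_\nu^*\xrightarrow{w^*}x^*$ with $\limsup\|x_\nu^*\|\le1$. Suppose that the Lipschitz constants of $\psi_\nu-\psi$ tend to $0$, and put $\chi_\nu:=\psi_\nu+\langle x_\nu^*,F\rangle$. Assume either that $\limsup_\nu|\nabla\chi_\nu|_{E,c}(m_\nu)\le\sigma$ for each $E\in\mathcal E$, or that $\limsup_\nu S_c\chi_\nu(m_\nu)\le\sigma$. Then*
$$S_{c+2}(\psi+\langle x^*,F\rangle)(\bar m)\le\sigma .$$

**Proof.** Fix $E$. By (2), at every $m\in M$,

$$|\nabla(\psi+\langle x^*,F\rangle)|_{E,c+2}(m)\le|\nabla\chi_\nu|_{E,c}(m)+\beta_\nu,$$

where

$$\beta_\nu:=\operatorname{Lip}(\psi_\nu-\psi)+2\|(x^*-x_\nu^*)|_E\|+(\|x^*-x_\nu^*\|-2)^+\to0 .$$

Under either assumption, each ball $B(\bar m;r)$ therefore contains a point where the left-hand side is at most $\sigma+r$. $\square$

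The next lemma produces one linear multiplier for all directions at once. It takes over the role that outer regularity plays in [20].

**Lemma 2.4 (Chain rule).** *Let $\psi\colon M\to\mathbb R$ be Lipschitz, let $g\colon X\to\mathbb R$ be 1-Lipschitz, and let $\sigma\ge0$. If $m_0$ is a local minimizer of $\psi+g\circ F+\sigma\varrho(\cdot,m_0)$, then some $x^*\in\partial g(F(m_0))$ satisfies*
$$S_4(\psi+\langle x^*,F\rangle)(m_0)\le\sigma .$$

**Proof.** Fix $E\in\mathcal E$, and take $\delta>0$ so small that $m_0$ is a minimizer on $B(m_0;\delta)$. Choose an inner product on $E$ whose norm satisfies $|e|\ge\|e\|$. On $B(m_0;\delta)\times(E,\|\cdot\|)$ consider

$$\Phi(m,e):=\psi(m)+g(F(m)+e)+\delta^{-2}|e|^2+\sigma\varrho(m,m_0).$$

We have $\Phi(m,e)\ge\Phi(m_0,0)-|e|+\delta^{-2}|e|^2\ge\Phi(m_0,0)-\delta^2/4$. Ekeland's principle gives a point $(m_1,e_1)$, within $\delta/4$ of $(m_0,0)$, that minimizes $\Phi+\delta\operatorname{dist}(\cdot,(m_1,e_1))$.

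Put $y:=F(m_1)+e_1$ and $\ell(h):=-2\delta^{-2}(e_1,h)$ for $h\in E$. Comparison with $(m_1,e_1+h)$ gives

$$g(y+h)-g(y)\ge\ell(h)-\delta\|h\|-\delta^{-2}|h|^2\qquad(h\in E).$$

Thus $\|\ell\|\le1+\delta$, and a norm-preserving extension $y^*\in X^*$ of $\ell$ is an $(E,2\delta)$-subgradient of $g$ at $y$.

Now let $m$ be near $m_1$ and put $h:=F(m)-F(m_1)$. We compare with $(m,e_1-h_E)$. Since $g(y+h-h_E)\le g(y)+d_E(h)$, we obtain

$$0\le\psi(m)-\psi(m_1)+d_E(h)+\langle y^*,h_E\rangle+\delta^{-2}|h_E|^2+(\sigma+\delta)\varrho(m,m_1)+\delta\|h_E\|.$$

Here $\langle y^*,h_E\rangle\le\langle y^*,h\rangle+(1+\delta)d_E(h)$, while $d_E(h)\le\varrho(m,m_1)$ and $\|h_E\|\le2\varrho(m,m_1)$. The quadratic term is $o(\varrho(m,m_1))$. Hence

$$|\nabla(\psi+\langle y^*,F\rangle)|_{E,2}(m_1)\le\sigma+4\delta .$$

Direct the pairs $(E,\delta)$ by increasing $E$ and decreasing $\delta$. Then $m_1\to m_0$ and $y\to F(m_0)$, and a subnet of the $y^*$ converges weak\* to some $x^*$. Definition 2.2 gives $x^*\in\partial g(F(m_0))$, and Lemma 2.3 gives the estimate. $\square$

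Moving a subgradient of $d_\Theta$ to a point of $\Theta$ is a familiar operation [19, Subsection 1.3.3]. We need a version that also records a direction pointing out of $\Theta$.

**Lemma 2.5 (Transfer to the constraint set).** *Let $E\in\mathcal E\cup\{X\}$, $\tau\in(0,1)$ and $y\notin\Theta$. Let $u^*\in\mathbb B^*$ be an $(E,\tau)$-subgradient of $d_\Theta$ at $y$. Then there are $x_0\in\Theta$ with $\|x_0-y\|\le d_\Theta(y)+\tau$ and a unit vector $u$ such that*

$$s+\langle u^*,h\rangle\le3\tau(s+\|h\|)+2d_E(h) \tag{8}$$

*for all sufficiently small $s\ge0$ and $h\in X$ with $x_0+su+h\in\Theta$.*

**Proof.** Choose $0<r<\min\{\tau,d_\Theta(y)\}$ so that the subgradient inequality holds on $E\cap2r\mathbb B$. Applying it to $h_E$ gives

$$d_\Theta(y+h)\ge d_\Theta(y)+\langle u^*,h\rangle-2\tau\|h\|-2d_E(h)\qquad(h\in r\mathbb B).$$

Take $\theta\in\Theta$ with $\|y-\theta\|\le d_\Theta(y)+\tau r/2$, and put $u:=(y-\theta)/\|y-\theta\|$. On the closed set

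$$P:=\{(s,h)\in[0,r]\times r\mathbb B:\ \theta+su+h\in\Theta\}$$

we have $d_\Theta(y+h)\le\|y-\theta-su\|=\|y-\theta\|-s$. So the sublinear function

$$\chi(s,h):=2\tau\|h\|+2d_E(h)-\langle u^*,h\rangle-s$$

is at least $-\tau r/2$ on $P$. It vanishes at $(0,0)\in P$. By Ekeland's principle, some $(s_0,h_0)\in P$ with $s_0+\|h_0\|\le r/2$ minimizes $\chi+\tau\operatorname{dist}(\cdot,(s_0,h_0))$ on $P$.

Put $x_0:=\theta+s_0u+h_0$. Then $\|x_0-y\|\le d_\Theta(y)+r$. For $(s,h)$ as in the statement, $(s_0+s,h_0+h)\in P$. Minimality and sublinearity give $\chi(s,h)+\tau(s+\|h\|)\ge0$, which implies (8). $\square$

We finally recall the derivates of [20]. For $w\in\operatorname{dom}\varphi$, one writes $(\vartheta,v)\in D_\varepsilon(\varphi,f)(w)$ if there are $w^i\in W$ and positive $t^i\to0$ with $\rho(w^i,w)\le t^i$ and

$$\limsup_{i\to\infty}\Big\|\frac{(\varphi,f)(w^i)-(\varphi,f)(w)}{t^i}-(\vartheta,v)\Big\|\le\varepsilon .$$

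The *strict derivate* $D_s(\varphi,f)(\bar w)$ consists of those $(\vartheta,v)$ such that every sequence $w_k\to\bar w$ in $\operatorname{dom}\varphi$ admits $\varepsilon_k\to0$ with $(\vartheta,v)\in D_{\varepsilon_k}(\varphi,f)(w_k)$.

**Lemma 2.6 (Slopes control derivates).** *In the lift of (1), let $m=(w,\alpha)$, $(\vartheta,v)\in D_\varepsilon(\varphi,f)(w)$ and $v\in E\in\mathcal E$. If $|\lambda|\le1$ and $\|x^*\|\le1$, then*

$$\lambda\vartheta+\langle x^*,v\rangle\ge-(1+|\vartheta|+\|v\|+\varepsilon)\,|\nabla\mathcal L_{\lambda,x^*}|_{E,c}(m)-(1+c)\varepsilon. \tag{9}$$

**Proof.** For large $i$ the points $m^i:=(w^i,\alpha+\varphi(w^i)-\varphi(w))$ lie in $M$, and $\limsup\varrho(m^i,m)/t^i\le1+|\vartheta|+\|v\|+\varepsilon$. Write $\mathcal L:=\mathcal L_{\lambda,x^*}$. By (5),

$$\mathcal L(m^i)-\mathcal L(m)+c\,d_E(f(w^i)-f(w))\ge-\big(|\nabla\mathcal L|_{E,c}(m)+o(1)\big)\varrho(m^i,m).$$

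After division by $t^i$, the left-hand side has upper limit at most $\lambda\vartheta+\langle x^*,v\rangle+(1+c)\varepsilon$. $\square$

## 3. Necessary Optimality Conditions for Arbitrary Closed Constraint Sets

We now state the main result. Only its nontriviality assertion needs a hypothesis beyond the standing ones.

**Theorem 3.1 (Slope multiplier rule).** *Let $\bar m$ be a local minimizer of (3), where $M$ is complete, $J$ and $F$ are Lipschitz, and $\Theta$ is a closed subset of a Banach space. Put $\bar x:=F(\bar m)$.*

*(i) At least one of the following alternatives holds.*

- *(A) $\liminf_{m\to\bar m}|\nabla J|(m)=0$.*
- *(B) There are $\lambda\in[0,1)$ and sequences $m_k\to\bar m$, $x_k\to\bar x$ and $u_k^*$ such that, with $\mu:=\sqrt{1-\lambda^2}$,*
$$x_k\notin\Theta,\qquad u_k^*\in\partial d_\Theta(x_k),\qquad\|u_k^*\|\to1,\qquad S_4\mathcal L_{\lambda,\mu u_k^*}(m_k)\to0. \tag{10}$$

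*(ii) In case (A), put $(\lambda,x^*):=(1,0)$. In case (B), take any data satisfying (10) and any weak\* cluster point $u^*$ of $(u_k^*)$, and put $x^*:=\mu u^*$. Then*

$$\lambda\in[0,1],\qquad x^*\in\sqrt{1-\lambda^2}\;\partial'd_\Theta(\bar x),\qquad S_6\mathcal L_{\lambda,x^*}(\bar m)=0. \tag{11}$$

*(iii) The pair can be chosen nonzero under the following condition on $F$ and $\Theta$:*

- *(N) No sequence $(u_k^*)$ as in (B) with $\lambda=0$ converges weak\* to zero.*

*Condition (N) holds, in particular, if $0\notin\partial'd_\Theta(\bar x)$ or if $\dim X<\infty$.*

*(iv) Let $\bar w$ be a local minimizer of (1), with $\varphi$ lower semicontinuous and $f$ of closed graph. Then (i)–(iii) apply to the lift at $\bar m=(\bar w,\varphi(\bar w))$, and every pair in (11) satisfies*

$$\lambda\vartheta+\langle x^*,v\rangle\ge0\quad\text{for all }(\vartheta,v)\in D_s(\varphi,f)(\bar w). \tag{12}$$

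**Proof.** The argument has four steps.

*Step 1: penalization.* Assume that $J(\bar m)=0$ and that $\bar m$ solves (3) on $M_0:=B(\bar m;r_0)$. Take $\varepsilon_k\in(0,r_0)$ with $\varepsilon_k\to0$, and put

$$\Gamma(a,b):=\sqrt{(a^+)^2+b^2},\qquad\Phi_k:=\Gamma(J+\varepsilon_k^2,\ d_\Theta\circ F).$$

Optimality gives $\Phi_k>0$ on $M_0$, and $\Phi_k(\bar m)=\varepsilon_k^2$. Hence some $z_k\in B(\bar m;\varepsilon_k)$ minimizes $\Phi_k+\varepsilon_k\varrho(\cdot,z_k)$ on $M_0$.

The function $\Gamma$ is continuously differentiable where it is positive. Let $(\lambda_k,\mu_k)$ be its gradient at the point corresponding to $z_k$. This is a Euclidean unit vector with nonnegative entries, and $\mu_k>0$ exactly when $F(z_k)\notin\Theta$. Pass to a subsequence with $(\lambda_k,\mu_k)\to(\lambda,\mu)$.

Since $J$ and $d_\Theta\circ F$ are 1-Lipschitz, $z_k$ is a local minimizer of

$$\lambda J+\mu\,d_\Theta\circ F+\sigma_k\varrho(\cdot,z_k),\qquad\sigma_k:=2\varepsilon_k+|\lambda_k-\lambda|+|\mu_k-\mu|\to0. \tag{13}$$

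If $\mu=0$, then $|\nabla J|(z_k)\le\sigma_k$ and (A) holds. From now on assume that $\mu>0$, so that $F(z_k)\notin\Theta$ for large $k$.

*Step 2: adding a normal variable.* The extra variable will force the norm of the multiplier to be close to one. Fix a large $k$, and write $z:=z_k$, $\sigma:=\sigma_k$ and $D:=d_\Theta(F(z))$. Choose $0<r<\min\{D,\sigma\}$ such that $z$ minimizes (13) on $B(z;r)$. Take $\theta\in\Theta$ with $\|F(z)-\theta\|\le D+\sigma r/4$, and put

$$u:=\frac{F(z)-\theta}{\|F(z)-\theta\|},\qquad G(m,s):=F(m)-su .$$

The map $G$ is 1-Lipschitz on $M\times\mathbb R$. On $B(z;r)\times[0,r]$ define

$$\Psi(m,s):=\lambda J(m)+\mu s+\mu\,d_\Theta(G(m,s))+\sigma\varrho(m,z).$$

Since $s+d_\Theta(x-su)\ge d_\Theta(x)$ for $s\ge0$, we have $\Psi\ge\lambda J(z)+\mu D$. The choice of $\theta$ gives $\Psi(z,r/2)\le\lambda J(z)+\mu D+\sigma r/4$.

Ekeland's principle yields $(m_k,s_k)$ within $r/4$ of $(z,r/2)$. By the triangle inequality, it is a local minimizer on $M\times\mathbb R$ of

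$$\lambda J(m)+\mu s+\mu\,d_\Theta(G(m,s))+2\sigma\operatorname{dist}\big((m,s),(m_k,s_k)\big).$$

The point $x_k:=G(m_k,s_k)$ satisfies $\|x_k-F(z)\|\le3r/4<D$, so $x_k\notin\Theta$. Also $m_k\to\bar m$ and $x_k\to\bar x$.

*Step 3: constructing the multipliers.* Apply Lemma 2.4 on $M\times\mathbb R$, with $G$ in place of $F$ and $g=\mu d_\Theta$. We obtain $u_k^*\in\partial d_\Theta(x_k)$ such that the function

$$(m,s)\mapsto\mathcal L_{\lambda,\mu u_k^*}(m)+\mu s\,(1-\langle u_k^*,u\rangle)$$

has $S_4$, computed with $G$, at most $2\sigma_k$ at $(m_k,s_k)$.

If only $m$ varies, the increments of $G$ are those of $F$. Thus $S_4\mathcal L_{\lambda,\mu u_k^*}(m_k)\le2\sigma_k$. If only $s$ varies and $u\in E$, the penalty in (5) vanishes. Thus $\mu|1-\langle u_k^*,u\rangle|\le2\sigma_k$. As $\|u_k^*\|\le1$, this proves (10) and assertion (i).

*Step 4: passing to the limit.* In case (A), the relations (11) are immediate. In case (B), we have $u^*\in\partial'd_\Theta(\bar x)$ by (7), and Lemma 2.3 along a subnet gives $S_6\mathcal L_{\lambda,x^*}(\bar m)=0$. This proves (ii).

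For (iii), only $\lambda=0$ needs attention. A sequence in $\mathbb B^*$ that does not converge weak\* to zero has a nonzero cluster point, by weak\* compactness. The two sufficient conditions for (N) follow from (7) and from $\|u_k^*\|\to1$, respectively.

For (iv), take $(\vartheta,v)\in D_s(\varphi,f)(\bar w)$ and $E:=\mathbb Rv$. By (11), there are points $(w_k,\alpha_k)\to\bar m$ at which $|\nabla\mathcal L_{\lambda,x^*}|_{E,6}$ tends to $0$. Apply (9) at these points and let $k\to\infty$. $\square$

To compare this result with [20], we recall the axioms used there. Let $U$ be the part of an open ball about $\bar x$ that lies outside $\Theta$. A map $\mathcal D\colon U\rightrightarrows X^*$ is an *outer regular subdifferential* of $d_\Theta$ if it has the following properties.

- (P1) $\mathcal D(x)\subset\mathbb B^*$ for $x\in U$.
- (P2) $\operatorname{Lim\,sup}_{y\to x}\mathcal D(y)\subset\mathcal D(x)$ for $x\in U$.
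- (P3) Every sequence in $U$ converging to $\bar x$ has a subnet along which the outer limit of $\mathcal D$ is a singleton.
- (P4) There are a dense set $Q\subset U$ and a function $\omega\ge0$, with $\omega(x,t)\to0$ as $(x,t)\to(\bar x,0^+)$, such that for $a,a'\in Q$ some $y\in U\cap B(a;\|a'-a\|)$ and $y^*\in\mathcal D(y)$ satisfy
$$d_\Theta(a')-d_\Theta(a)\le\langle y^*,a'-a\rangle+\|a'-a\|\,\omega(a,\|a'-a\|).$$

Put $\mathcal D'(\bar x):=\operatorname{Lim\,sup}_{x\to\bar x,\,x\in U}\mathcal D(x)$. In the sequential version, $\mathbb B^*$ is assumed weak\* sequentially compact and sequences replace nets throughout.

**Corollary 3.2 (The Mordukhovich–Mou theorem).** *Assume (P1)–(P4) in either version. For every sequence $x_k\to\bar x$ in $U$, some $v^*\in\mathcal D'(\bar x)$ is a weak\* cluster point of every selection $u_k^*\in\partial d_\Theta(x_k)$.*

*Consequently, let $\bar w$ be a local minimizer of (1) with $f(\bar w)=\bar x$, and let $0\notin\mathcal D'(\bar x)$. Then (N) holds, and some nonzero pair satisfies (11), (12) and $x^*\in\sqrt{1-\lambda^2}\,\mathcal D'(\bar x)$. This contains [20, Theorem 3.1].*

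**Proof.** Put $\omega_k:=\limsup_{x\to x_k,\,t\downarrow0}\omega(x,t)$, so that $\omega_k\to0$. Fix a large $k$ and $h\ne0$. Since $d_\Theta$ is Lipschitz and $Q$ is dense, there are $a_i,a_i'\in Q$ and $t_i\downarrow0$ with

$$a_i\to x_k,\qquad\frac{a_i'-a_i}{t_i}\to h,\qquad\frac{d_\Theta(a_i')-d_\Theta(a_i)}{t_i}\to d_\Theta^\circ(x_k;h).$$

Apply (P4) and pass to a weak\* limit using (P1) and (P2). This gives $v_k^*\in\mathcal D(x_k)$, depending on $h$, with

$$\langle u_k^*,h\rangle\le d_\Theta^\circ(x_k;h)\le\langle v_k^*,h\rangle+\omega_k\|h\|. \tag{14}$$

Take the subnet or subsequence from (P3), with outer limit $\{v^*\}\subset\mathcal D'(\bar x)$. By compactness, every selection of $\mathcal D(x_k)$ converges weak\* to $v^*$ along it. Using (14) for $h$ and $-h$, we see that $u_k^*$ does too. The remaining assertions follow from Theorem 3.1, with $u^*=v^*$ in case (B). $\square$

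We say that $F$ has *compact increments* at $\bar m$ if, for each $\varepsilon>0$, some $E\in\mathcal E$ satisfies $d_E(F(m)-F(m'))\le\varepsilon\varrho(m,m')$ for all $m,m'$ near $\bar m$. This holds if $\dim X<\infty$. It also holds if $F$ is a Lipschitz map followed by a compact linear operator.

**Corollary 3.3 (Ordinary slopes).** *If $F$ has compact increments at $\bar m$, then $(\lambda,x^*)$ is stationary at $\bar m$ if and only if $\liminf_{m\to\bar m}|\nabla\mathcal L_{\lambda,x^*}|(m)=0$.*

**Proof.** With $\varepsilon$ and $E$ as above, $|\nabla\psi|\le|\nabla\psi|_{E,c}+c\varepsilon$ near $\bar m$. Conversely, $|\nabla\psi|_{E,c}\le|\nabla\psi|$ always holds. $\square$

**Example 3.4 (Both improvements are strict).** Let $X$ be the Euclidean plane.

(a) Let $\Theta:=\{x\in\mathbb R_+^2:x_1x_2=0\}$ and $\bar x=0$. Near $(1/k,1/k)$ we have $d_\Theta(x)=\min\{x_1,x_2\}$, so both $(1,0)$ and $(0,1)$ lie in $\partial d_\Theta(1/k,1/k)$. By Corollary 3.2, no map $\mathcal D$ satisfies (P1)–(P4). Theorem 3.1 does apply, and $\partial'd_\Theta(0)$ consists of these two vectors and the unit vectors in $\mathbb R_-^2$. By comparison, Clarke's normal cone at $0$ is the whole plane.

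(b) Let $W=X$, $\varphi(w)=-|w_1|$, $f(w)=w$, $\Theta=\{x:x_2\le0\}$ and $\bar w=0$. Approaching $0$ with $w_1>0$ and with $w_1<0$ shows that every element of the strict derivate has $\vartheta=-v_1=v_1=0$. Thus $(1,0)$ satisfies the conclusion of [20, Theorem 3.1]. However, each Lagrangian allowed by (11) has the form $-\lambda|w_1|+\sqrt{1-\lambda^2}\,w_2$ and has slope $1$ everywhere. Theorem 3.1 therefore rejects this nonoptimal point.

## 4. Asymptotic Minimizers and the Converse

In this section we identify the points at which the multiplier rule holds. The data $J$ and $F$ are Lipschitz, as in (3).

**Definition 4.1 (Asymptotic minimizers).** A feasible point $\bar m$ of (3) is an *asymptotic minimizer* if there is $b\ge0$ with the following property. For all $E\in\mathcal E$ and $\varepsilon>0$ there are $p\colon M\to\mathbb R$ and $q\colon M\to X$ such that $\|q(\bar m)\|\le\varepsilon$,

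$$|p(m)-p(m')|+\|q(m)-q(m')\|\le\varepsilon\varrho(m,m')+b\,d_E(F(m)-F(m'))\qquad(m,m'\in M), \tag{15}$$

and the problem of minimizing $J+p$ subject to $(F+q)(m)\in\Theta$ has a local minimizer in $B(\bar m;\varepsilon)$.

Every local minimizer is an asymptotic minimizer. For $b=0$ the perturbations are simply small in Lipschitz norm. The second term in (15) also admits Galerkin approximations: if a bounded net of linear operators $P_\nu$ converges pointwise to the identity, then $q=(P_\nu-I)F$ is eventually admissible.

**Theorem 4.2 (Characterization of asymptotic minimizers).** *Let $\bar m$ be feasible for (3), and put $\bar x:=F(\bar m)$. The following are equivalent.*

*(a) The point $\bar m$ is an asymptotic minimizer.*

*(b) Some pair with $\lambda\in[0,1]$ and $x^*\in\sqrt{1-\lambda^2}\,\partial'd_\Theta(\bar x)$ is stationary at $\bar m$.*

*If $F$ has compact increments at $\bar m$, they are also equivalent to (a) with $b=0$.*

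**Proof.** (a)$\Rightarrow$(b). For $\nu=(E,\varepsilon)$, take $p$, $q$ and a local minimizer $z_\nu$ as in Definition 4.1. Then $y_\nu:=(F+q)(z_\nu)\to\bar x$.

The perturbed data are Lipschitz, so Theorem 3.1 applies to them. It gives $\lambda_\nu\in[0,1]$, $x_\nu^*\in\sqrt{1-\lambda_\nu^2}\,\partial'd_\Theta(y_\nu)$ and a point $m_\nu\in B(z_\nu;\varepsilon)$ with the following property. The slope (5) of the perturbed Lagrangian at $m_\nu$, computed with $F+q$, $E$ and $c=6$, is at most $\varepsilon$.

The right-hand side of (15) bounds the increment of $\lambda_\nu p+\langle x_\nu^*,q\rangle$. It also bounds the change in the $d_E$ term when $F+q$ is replaced by $F$. Hence

$$|\nabla\mathcal L_{\lambda_\nu,x_\nu^*}|_{E,\,6+7b}(m_\nu)\le8\varepsilon .$$

Pass to a subnet with $\lambda_\nu\to\lambda$ and $x_\nu^*\xrightarrow{w^*}x^*$. The limit pair is stationary by Lemma 2.3. If $\lambda=1$, then $x^*=0$. If $\lambda<1$, then $x^*/\sqrt{1-\lambda^2}\in\partial'd_\Theta(\bar x)$, because $\partial'd_\Theta$ has closed graph.

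(b)$\Rightarrow$(a). Let $S_c\mathcal L_{\lambda,x^*}(\bar m)=0$ and $\mu:=\sqrt{1-\lambda^2}$. Fix $E\in\mathcal E$ and $\varepsilon\in(0,1/6]$. There is $m_0\in B(\bar m;\varepsilon)$ such that, writing $h(m):=F(m)-F(m_0)$,

$$\lambda\big(J(m)-J(m_0)\big)+\langle x^*,h(m)\rangle\ge-\varepsilon\varrho(m,m_0)-c\,d_E(h(m)) \tag{16}$$

for all $m$ near $m_0$.

There are also $x_0\in\Theta\cap B(\bar x;3\varepsilon)$ and $u\in\mathbb B$ such that

$$\mu s+\langle x^*,h\rangle\le3\varepsilon(s+\|h\|)+2d_E(h) \tag{17}$$

for all small $s\ge0$ and $h$ with $x_0+su+h\in\Theta$. Indeed, if $\mu=0$, take $x_0=\bar x$ and $u=0$. If $\mu>0$, then $x^*/\mu$ is an $(E,\varepsilon)$-subgradient of $d_\Theta$ at a point of $B(\bar x;\varepsilon)\setminus\Theta$, and Lemma 2.5 applies.

Define

$$p(m):=2(c+5)\big[\varepsilon\varrho(m,m_0)+d_E(h(m))\big],\qquad q(m):=x_0-F(m_0)+p(m)u .$$

Then $(F+q)(m)=x_0+p(m)u+h(m)$, so $m_0$ is feasible for the perturbed problem. Let $m\ne m_0$ be feasible and close to $m_0$. Use (16), then (17) with $s=p(m)$, and finally $\lambda+\mu-3\varepsilon\ge1/2$. This gives

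$$\begin{aligned}\lambda\big[(J+p)(m)-(J+p)(m_0)\big]&\ge(\lambda+\mu-3\varepsilon)p(m)-4\varepsilon\varrho(m,m_0)-(c+2)d_E(h(m))\\&\ge\varepsilon\varrho(m,m_0)>0 .\end{aligned}$$

If $\lambda>0$, then $m_0$ is a strict local minimizer. If $\lambda=0$, no such $m$ exists, so $m_0$ is an isolated feasible point and again a local minimizer.

The bounds in Definition 4.1 hold with $b=4(c+5)$ and with $(4c+24)\varepsilon$ in place of $\varepsilon$. Since $c$ does not depend on $E$ or $\varepsilon$, this proves (a).

Suppose finally that $F$ has compact increments. Given $\varepsilon$, choose $E$ from that property, and choose $m_0$ in the interior of the corresponding neighborhood. The function $4(c+5)\varepsilon\varrho(\cdot,m_0)$ majorizes $p$ near $m_0$. It can therefore replace $p$ in the construction, which gives $b=0$. $\square$

**Corollary 4.3 (Sharpness).** *Fix a closed set $\Theta$ and $\bar x\in\Theta$.*

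*(i) A nonzero stationary pair exists at every asymptotic minimizer $\bar m$ with $F(\bar m)=\bar x$, for every problem (3), if and only if $0\notin\partial'd_\Theta(\bar x)$.*

*(ii) For each $u^*\in\partial'd_\Theta(\bar x)$, some problem (3) has such an asymptotic minimizer whose stationary pairs are exactly the multiples of $(1,u^*)$.*

**Proof.** Sufficiency in (i) follows from Theorem 4.2. If $0\in\partial'd_\Theta(\bar x)$, then $(0,0)$ satisfies condition (b), so every point with $F(\bar m)=\bar x$ is an asymptotic minimizer. Take $M=\mathbb R\times X$, $J(t,x)=t$ and $F(t,x)=x$. Then $|\nabla\mathcal L_{\lambda,x^*}|_{E,c}\ge\max\{|\lambda|,\|x^*|_E\|\}$ everywhere, so only the zero pair is stationary.

For (ii), take $M=X$, $F(x)=x$ and $J=-u^*$. In the same way, a pair is stationary exactly when $x^*=\lambda u^*$. Condition (b) holds with $\lambda=1/\sqrt2$. $\square$

## 5. Case Studies: Nontriviality and Asplund Spaces

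We first give two primal criteria for (N). The set $\Theta$ is *compactly epi-Lipschitzian* at $\bar x$ [2] if there are $\eta>0$ and a compact set $C$ such that

$$\Theta\cap B(\bar x;\eta)+t\eta\mathbb B\subset\Theta+tC\quad\text{for all small }t>0 .$$

The link between this property and normal compactness is well known [12, 19]. The second criterion is of the finite codimension type used in [9, 10, 15, 16], and the last step of its proof comes from those works. Below, $T(x;\Theta)$ is the contingent cone.

**Proposition 5.1 (Criteria for nontriviality).**

*(i) If $\Theta$ is compactly epi-Lipschitzian at $\bar x$, then $0\notin\partial'd_\Theta(\bar x)$.*

*(ii) Let $\bar w$ be feasible for (1), and put $\bar x=f(\bar w)$. Suppose that there are $R,\eta>0$, sets $V,K\subset R\mathbb B$ and a compact set $C$ with*

$$\eta\mathbb B\subset\overline{\operatorname{co}}(V-K)+C. \tag{18}$$

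*Suppose also that, for each $\varepsilon>0$, the following hold for all $w\in\operatorname{dom}\varphi$ near $\bar w$ and all $x\in\Theta$ near $\bar x$:*

- *each $v\in V$ admits $\vartheta\in[-R,R]$ with $(\vartheta,v)\in D_\varepsilon(\varphi,f)(w)$;*
- *$K\subset T(x;\Theta)+\varepsilon\mathbb B$.*

*Then the lift of (1) satisfies (N).*

**Proof.** (i) Choose $E\in\mathcal E$ with $d_E\le\eta/4$ on $C$, and suppose that $0\in\partial'd_\Theta(\bar x)$. For small $\tau$, Lemma 2.5 gives $x_0\in\Theta\cap B(\bar x;3\tau)$ and $u$ satisfying (8) with $u^*=0$. For small $t>0$, some $z\in C$ satisfies $x_0+t\eta u-tz\in\Theta$. Hence $\eta\le3\tau(\eta+\|z\|)+\eta/2$. This fails for small $\tau$, since $C$ is bounded.

(ii) Let (10) hold with $\lambda=0$. Fix $\varepsilon\in(0,1)$ and let $k$ be large.

For $v\in V$, put $E=\mathbb Rv$. There are points arbitrarily near $m_k$ where $|\nabla\mathcal L_{0,u_k^*}|_{E,4}<\varepsilon$. Applying (9) there gives $\langle u_k^*,v\rangle\ge-(2R+7)\varepsilon$.

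For $a\in K$, apply Lemma 2.5 near $x_k$ with $E=\mathbb Ra$ and a small $\tau\le\varepsilon$. The resulting point $x_0$ is near $\bar x$, so there is $a'\in T(x_0;\Theta)$ with $\|a'-a\|\le\varepsilon$. Inequality (8) with $s=0$ gives $\langle u_k^*,a'\rangle\le3\varepsilon(R+1)+2\varepsilon$. Hence $\langle u_k^*,a\rangle\le(3R+6)\varepsilon$.

The threshold for $k$ depends on neither $v$ nor $a$. By (18),

$$\eta\|u_k^*\|\le(5R+13)\varepsilon+\max_{z\in C}|\langle u_k^*,z\rangle| .$$

If $u_k^*\xrightarrow{w^*}0$, the maximum tends to $0$ because $C$ is compact. For small $\varepsilon$ this contradicts $\|u_k^*\|\to1$. $\square$

If $\Theta$ is convex, every bounded set $K\subset\Theta-\bar x$ satisfies the tangency assumption in (ii).

We next determine when the penalty in (10) is unnecessary. The Fréchet subdifferential $\widehat\partial g(x)$ consists of the functionals that are $(X,\tau)$-subgradients at $x$ for all $\tau>0$. We use three known facts.

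- If $X$ is Asplund and $x$ minimizes a sum $g_1+g_2$ of Lipschitz functions, then there are $y_i$ arbitrarily near $x$ and $y_i^*\in\widehat\partial g_i(y_i)$ with $\|y_1^*+y_2^*\|$ arbitrarily small [7], [19, Theorem 2.33].
- If $X$ is Asplund, then $\mathbb B^*$ is weak\* sequentially compact [19].
- Every non-Asplund space has an equivalent *rough* norm $|\cdot|$ [5, Theorem I.5.3]. This means that, for some $\kappa>0$ and every $y$,
$$\limsup_{h\to0}\frac{|y+h|+|y-h|-2|y|}{|h|}\ge\kappa .$$

Following [19], $x^*$ is an *$\varepsilon$-normal* to $\Theta$ at $x$ if $\langle x^*,y-x\rangle\le(\varepsilon+o(1))\|y-x\|$ as $y\to x$ in $\Theta$. Consider sequences of $\varepsilon_k$-normals at points of $\Theta$ tending to $\bar x$, with $\varepsilon_k\to0$. Their weak\* limits form the limiting normal cone $N(\bar x;\Theta)$. The set is *sequentially normally compact* at $\bar x$ if every such weak\* null sequence is norm null.

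**Theorem 5.2 (Asplund spaces).** *For a Banach space $X$, the following are equivalent.*

*(a) The space $X$ is Asplund.*

*(b) At every local minimizer of every problem (3) with target space $X$, either (A) holds, or (B) holds with $u_k^*\in\widehat\partial d_\Theta(x_k)$ and $|\nabla\mathcal L_{\lambda,\mu u_k^*}|(m_k)\to0$.*

*If $X$ is Asplund and $\Theta$ is sequentially normally compact at $\bar x$, then the pair in Theorem 3.1 can be chosen nonzero with $x^*\in N(\bar x;\Theta)$.*

**Proof.** (a)$\Rightarrow$(b). Repeat Step 1 of the proof of Theorem 3.1, and assume that $\mu>0$. Fix a large $k$, and write $z:=z_k$ and $\sigma:=\sigma_k$. Let $z$ minimize (13) on $B(z;r)$, where $0<r<\sigma$, and let $\gamma$ be the minimum value. Put

$$\psi:=\lambda J+2\sigma\varrho(\cdot,z),\qquad H(y):=\inf_{m\in B(z;r)}\{\psi(m)+\mu\|F(m)-y\|\}.$$

For $m\in B(z;r)$ and $y\in X$,

$$\psi(m)+\mu\|F(m)-y\|+\mu\,d_\Theta(y)\ge\gamma+\sigma\varrho(m,z). \tag{19}$$

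Thus $H$ is Lipschitz, and $H+\mu d_\Theta$ attains its minimum $\gamma$ at $F(z)\notin\Theta$. The sum rule gives points $y$ and $x_k\notin\Theta$ in $B(F(z);\sigma)$, a functional $u_k^*\in\widehat\partial d_\Theta(x_k)$, and $t\in(0,r/2)$ such that $H(y)+\mu d_\Theta(y)<\gamma+\sigma r/2$ and

$$H(y+h)\ge H(y)-\mu\langle u_k^*,h\rangle-\sigma\|h\|\qquad(\|h\|\le t).$$

Choose $m'$ attaining the infimum $H(y)$ with error at most $\sigma t/2$. By (19), we have $\varrho(m',z)<r/2$ if the error is small enough. For $m\in B(m';t)$ and $h:=F(m)-F(m')$,

$$H(y+h)\le\psi(m)+\mu\|F(m')-y\| .$$

The last two displays show that $m'$ minimizes $\psi+\mu\langle u_k^*,F\rangle+\sigma\varrho(\cdot,m')$ on $B(m';t)$ up to $\sigma t/2$. Ekeland's principle gives $m_k\in B(m';t/2)$ with $|\nabla\mathcal L_{\lambda,\mu u_k^*}|(m_k)\le4\sigma_k$.

Finally, (8) with $E=X$ and $h=-su$ gives $\|u_k^*\|\ge1-6\tau$ for every $\tau\in(0,1)$. So $\|u_k^*\|=1$, and (b) follows.

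For the last assertion of the theorem, only case (B) needs an argument. By (8) with $E=X$ and $s=0$, each $u_k^*$ is a $(3/k)$-normal to $\Theta$ at a point tending to $\bar x$. A subsequence converges weak\* to some $u^*\in N(\bar x;\Theta)$, and $u^*\ne0$ by sequential normal compactness. Now apply Theorem 3.1(ii).

(b)$\Rightarrow$(a). We use a rough norm, in the manner of [8]. If $X$ is not Asplund, write $X=\mathbb R\times Y$, where $Y$ is not Asplund and has a rough norm $|\cdot|$. Let $M=X$ with the norm $|t|+|y|$, let $F$ be the identity, and put

$$J(t,y):=t-|y|,\qquad\Theta:=\{(t,y):t\ge|y|\}.$$

The origin is a minimizer. For $h\in Y$, the decrements of $\mathcal L_{\lambda,x^*}$ along $h$ and $-h$ add up to $\lambda(|y+h|+|y-h|-2|y|)$. Hence $|\nabla\mathcal L_{\lambda,x^*}|\ge\lambda\kappa/2$ everywhere, which rules out (A) and the case $\lambda>0$ in (b). For $\lambda=0$ the slope is an equivalent dual norm of $x^*$, so it cannot tend to zero while $\|u_k^*\|\to1$. Thus (b) fails. $\square$

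We close with two remarks on the limits of these results.

**Remark 5.3 (A nontriviality condition is needed).** The following example is standard. Let $W=X=\ell^2$, $\Theta=\{0\}$, $f(w)=(w_n/n)_n$ and $\varphi(w)=\sum_nw_n/n$. The only feasible point is $0$. Inequality (12) forces $x_n^*=-\lambda$ for all $n$, so $(\lambda,x^*)=(0,0)$. Thus (N) cannot be omitted from Theorem 3.1(iii).

**Remark 5.4 (The choice of subdifferential matters).** Axiom (P3) cannot simply be deleted from the abstract theorem of [20]. Let $X=\mathbb R^2$ with the $\ell^1$ norm and $\Theta=\{0\}$, and let $\mathcal D(x)$ be the set of extreme points of $\partial d_\Theta(x)$. Then (P1), (P2) and (P4) hold, and $\mathcal D'(0)=\{(\pm1,\pm1)\}$. For $W=X$, $f(w)=w$ and $\varphi(w)=w_1$, inequality (12) forces $x^*=(-\lambda,0)$. No pair with $x^*\in\sqrt{1-\lambda^2}\,\mathcal D'(0)$ has this form.
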